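# The Minimax Error Floor of Local Jacobian Approximation in Network Distribution Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that optimize the steady state of a network with decision-dependent distributions may have access to Jacobians from a bounded neighborhood only. The D-NAD algorithm of Cai, He, Muehlebach, and Dörfler uses radius one, and its stationarity guarantee has a residual that can grow with the number of agents. We determine how small this residual can be made. We work under their regularity assumptions, with fresh samples in each iteration, and take the worst case over network size and state dimension. For every radius, we find the exact minimax error floor for symmetric coupling and for general doubly stochastic coupling. For intermediate asymmetry, we find it within a factor of four. The lower bound covers randomized algorithms with arbitrary memory whose agents do not relay data. It also holds under unlimited communication and known dynamics and objectives, if different agents draw their samples independently. The upper bound comes from a short recurrence. For symmetric coupling, it attains Chebyshev's best-approximation error even when the local Jacobians are non-normal.

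## I. Introduction

Deployed decisions often change the distribution on which they are evaluated [1], and this change may unfold through dynamics [2]. In a network, the gradient of a steady-state objective then involves the response of distant agents.

Cai, He, Muehlebach, and Dörfler [3] approximate this response with one-hop Jacobians and a truncated Neumann series. For their distributed network-aware decision-response (D-NAD) algorithm, they bound the mean squared gradient after $T$ iterations by $\mathcal O(T^{-1/2}+\mathcal B^{(1)}+\mathcal B^{(2)})$. The last two terms do not vanish with $T$, and $\mathcal B^{(2)}$ can grow linearly with the number of agents. We ask how much of this residual is forced by the available information.

Two resources matter. Agents may *relay* what they observe, and their samples may be *linked*, so that they describe the same realization of the network. D-NAD uses linked samples without relaying. We show that, in the worst case, neither resource alone removes the floor.

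### A. Related Work

Exponential locality bounds are known in network optimization [4], [5] and networked control [6]. The closest lower bound we know is that of Lin et al. [7] for $r$-hop online convex optimization. It matches their upper bound up to a constant factor in the radius, and, like ours, it rests on a conditional variance. We obtain exact constants and allow agents to probe the system in closed loop. The difficulty of learning from unlinked marginals is familiar from data combination [8].

Demko, Moss, and Smith [9] approximate inverses of positive definite band matrices using Chebyshev's best polynomial approximation of $1/x$; see also [10]. Distributed graph filters use the same principle [11]. These spectral arguments do not apply directly to non-normal local Jacobians, and passing to the normal equations squares the condition number [12]. Chen and Wei [13] obtain the accelerated order of convergence by treating the skew-symmetric part implicitly. Acceleration itself is therefore known. To our knowledge, it has not been shown that the exact Chebyshev rate and constant survive. Our proof uses Halmos's dilation [14] and an operator modeled on Szegedy's quantum walk [15].

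### B. Contributions

- We give a radius-$r$ sensitivity approximation whose error bound is independent of the network size. It requires neither normality of the local Jacobians nor commutation with the coupling matrix.
- We prove a lower bound for linked samples without relaying, and for unlinked samples with unlimited communication. It matches the floor of our algorithm for symmetric and for general doubly stochastic coupling. The hard instances depend on $T$ through the spread of the states, which the assumptions of [3] do not bound.
- Without relaying, we give fixed scalar linear instances on which a floor persists at every iteration. This floor is arbitrarily close to the minimax floor for general coupling, and to one quarter of it for symmetric coupling.

Section II states the model. Sections III and IV give the upper and lower bounds, Section V evaluates them, and Section VI concludes. The appendix contains the proofs.

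## II. Preliminaries and Problem Formulation

### A. Network Distribution Dynamics

Each of $N$ agents has a decision $u_i\in\mathbb R^{n_u}$, a state $x_i\in\mathbb R^{n_x}$, and an objective $\Phi_i(u_i,x_i)$. As in [3],
$$x_{k+1}=\alpha Ax_k+(1-\alpha)f(x_k,u_k,d),\qquad \alpha\in(0,1),\tag{1}$$
where $f$ stacks the local maps $f_i(x_i,u_i,d_i)$, and $(x_0,d)$ is random. Let $h(u,d)$ be the steady state and $\Phi=\sum_i\Phi_i$. Starting from $u_0=0$, the agents minimize
$$\widetilde\Phi(u)=\mathbb E\,\Phi(u,h(u,d)).$$

Write $c_i=\partial_{x_i}f_i$, $b_i=\partial_{u_i}f_i$, $p_i=\partial_{u_i}\Phi_i$, and $q_i=\partial_{x_i}\Phi_i$. Let $c,b$ be the corresponding block-diagonal matrices, and let $H=\alpha A+(1-\alpha)c$. The centralized gradient estimate is
$$g^{\rm C}(x,u,d)=p+(1-\alpha)b^\top(I-H^\top)^{-1}q.\tag{2}$$
All norms are Euclidean or spectral, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. We use the conditions of [3].

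**Assumption 1.** The matrix $A$ is nonnegative and doubly stochastic, and its nonzero blocks define an undirected graph. The maps $f$ and $h$ are continuously differentiable. The map $f$ is Lipschitz in $x,u,d$ with constants $L_f^x\in(0,1)$, $L_f^u$, $L_f^d$. The Jacobians $c,b$ are Lipschitz in $(x,d)$ with constants $M_f^x,M_f^u$.

**Assumption 2.** The objective $\widetilde\Phi$ is well defined, bounded below, and $L_{\widetilde\Phi}$-smooth. The maps $\Phi,p,q$ are Lipschitz in $x$ with constants $L_\Phi^x,M_\Phi^u,M_\Phi^x$. The map $u\mapsto\Phi(u,h(u,d))$ has an integrable Lipschitz constant.

**Assumption 3.** We have $V_0:=\mathbb E\|x_0-h(0,d)\|<\infty$. Conditionally on the past, a sample of (2) satisfies $\operatorname{Var}g^{\rm C}\le M+M_V\|\mathbb Eg^{\rm C}\|^2$.

Set
$$\delta=1-(1-\alpha)L_f^x,\qquad L_h=\frac{L_f^u}{1-L_f^x},\qquad G=L_hL_\Phi^x,\qquad C_0=(1-\alpha)^2(L_f^uL_\Phi^x)^2 .$$
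Then $\delta-\alpha=(1-\alpha)(1-L_f^x)>0$, and $G$ bounds the norm of the second term in (2).

We measure asymmetry by a parameter $\nu\in[\frac12,1]$ such that
$$(1-\nu)A\le\nu A^\top\quad\text{entrywise}.\tag{3}$$
The value $\nu=\frac12$ means that $A$ is symmetric, while $\nu=1$ imposes no restriction.

### B. Problem Formulation

Fix a radius $r\ge1$, and let $\mathcal S_i$ be the set of agents within distance $r$ of $i$. A *record* at iteration $k$ is a fresh independent draw of $(x_0,d)$, propagated through (1) with the decisions deployed so far. Agent $i$'s *view* of a record is
$$\big(b_i,\ p_i,\ \{x_j,c_j,q_j\}_{j\in\mathcal S_i}\big),$$
evaluated at $(x_k,u_k,d)$. For $r=1$, it contains all the sample information used by D-NAD. We consider two protocols.

- **Linked records, no relaying.** All agents view the same $N_{\rm mb}$ records in each iteration. The decision $u_{i,k}$ is any measurable function of agent $i$'s earlier views.
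- **Unlinked records, unlimited communication.** Each agent views its own $N_{\rm mb}$ independent records in each iteration. The decision $u_k$ is any measurable function of all agents' earlier views.

In both protocols, the algorithm may use a shared random seed, the matrix $A$, the horizon, and the constants of the class defined next.

Fix $\alpha,L_f^x,L_f^u,L_\Phi^x,N_{\rm mb}$, and a number
$$\Lambda\ge1+L_f^u+L_\Phi^x(1+L_h^2)+2G+G^2 .$$
Let $\mathcal P_\nu$ contain all instances, of any size and dimension, that satisfy Assumptions 1–3 and (3) and whose remaining named constants and initial gap $\widetilde\Phi(0)-\inf\widetilde\Phi$ are at most $\Lambda$. For either protocol, define
$$\mathcal E_T=\inf_{\text{algorithms}}\ \sup_{\mathcal P_\nu}\ \frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla\widetilde\Phi(u_k)\|^2 .$$

## III. A Radius-$r$ Gradient Algorithm

### A. Algorithm

Define
$$\omega=\sqrt{\delta^2-4\alpha^2\nu(1-\nu)},\qquad \zeta=\frac{2\alpha\nu}{\delta+\omega},\qquad \chi=\frac{\delta-\omega}{\delta+\omega}.$$
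Since $\delta>\alpha$, we have $\omega>\alpha(2\nu-1)$ and hence $\zeta<1$. Let
$$D=I-(1-\alpha)c^\top,\qquad Q=2\omega\big(D-(\delta-\omega)I\big)^{-1}.$$
Both matrices are block diagonal. Set $v^0=Qq$, let all terms with negative index be zero, and iterate
$$z^t=\frac{\alpha}{\delta+\omega}A^\top v^t-\chi v^{t-1}+\chi z^{t-2},\qquad v^{t+1}=Qz^t .\tag{4}$$
We approximate $(I-H^\top)^{-1}q$ by
$$y=\frac1{2\omega}\Big(\sum_{t=0}^{r-1}v^t+\frac{v^r}{1-\zeta^2}\Big).\tag{5}$$
The weight on the last term comes from the classical scalar best approximation [10].

> **Algorithm 1.** At iteration $k$, each agent $i$ does the following.
> 1. Compute the block $y_i$ of (5) from each of its current views.
> 2. Average $p_i+(1-\alpha)b_i^\top y_i$ over these views to obtain $\widehat g_{i,k}$.
> 3. Set $u_{i,k+1}=u_{i,k}-\eta\,\widehat g_{i,k}$.

By induction, $v_i^t$ depends only on data within distance $t$ of $i$. Hence Algorithm 1 is admissible in both protocols. With linked records, the same estimate can also be computed in $r$ communication rounds, each carrying one $n_x$-vector per record in each direction of an edge.

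### B. Approximation Error and Convergence

Let
$$E_r=\frac{\zeta^{r+1}}{\omega(1-\zeta^2)},\qquad 
\underline e_r=\begin{cases}2E_r,&\nu=\frac12,\\ E_r,&\nu>\frac12,\end{cases}\qquad 
\overline e_r=\begin{cases}2E_r,&\nu<1,\\ E_r,&\nu=1.\end{cases}$$

**Theorem 1 (Approximation error).** *Under Assumption 1 and (3), for every $r\ge1$,*
$$\|y-(I-H^\top)^{-1}q\|\le\overline e_r\|q\|.$$

For symmetric $A$, the constant equals $\alpha\zeta^r/(\delta^2-\alpha^2)$. This is the best uniform error of degree-$r$ polynomial approximation to $1/(\delta-\alpha t)$ on $[-1,1]$. In this case, the proof uses only $A=A^\top$, $\|A\|\le1$, and $D+D^\top\succeq2\delta I$. Non-normal local dynamics therefore cause no additional worst-case error.

**Theorem 2 (Convergence).** *There are constants $\eta_0,K_0>0$, depending only on the parameters of $\mathcal P_\nu$, with the following property. In either protocol, for every instance in $\mathcal P_\nu$ and all $r,T\ge1$, Algorithm 1 with $\eta=\eta_0/\sqrt T$ satisfies*
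$$\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla\widetilde\Phi(u_k)\|^2\le C_0\overline e_r^{\,2}+\frac{K_0}{\sqrt T}.$$

## IV. Lower Bounds and the Minimax Floor

A lower bound on gradient estimation alone would not suffice here. Agents can remember observations, experiment with their decisions, and signal to one another through the dynamics. The next result covers all such strategies.

**Theorem 3 (Lower bound).** *For all $r,T\ge1$ and $\varepsilon>0$, there are two instances in $\mathcal P_\nu$ that share $A$, $f$, and $\Phi$ and have the following property. In either protocol, every algorithm, even one that knows $f$ and $\Phi$, satisfies on at least one of them*
$$\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla\widetilde\Phi(u_k)\|^2\ge C_0\underline e_r^{\,2}-\varepsilon .$$

The network in the construction is a cycle. Each agent's actuation direction is correlated with the part of the network response that its view cannot predict. The two instances differ in the sign of this correlation, and a large spread of the states hides the effect of probing.

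**Corollary 4 (Minimax floor).** *In either protocol, for all $r,T\ge1$,*
$$C_0\underline e_r^{\,2}\le\mathcal E_T\le C_0\overline e_r^{\,2}+K_0/\sqrt T .$$
*In particular, for $\nu\in\{\frac12,1\}$,*
$$\lim_{T\to\infty}\mathcal E_T=\Big(\frac{\alpha G}{\alpha+\delta}\Big)^2\zeta^{2r},\qquad 
\zeta=\begin{cases}\dfrac{\alpha}{\delta+\sqrt{\delta^2-\alpha^2}},&\nu=\frac12,\\[2ex] \alpha/\delta,&\nu=1.\end{cases}\tag{6}$$

The corollary combines Theorems 2 and 3 with the identity $\underline e_r=\overline e_r=\alpha\zeta^r/(\delta^2-\alpha^2)$ at both endpoints. For every $\nu$, it shows that an $\mathcal O(T^{-1/2})$ guarantee over $\mathcal P_\nu$ is possible in these protocols if and only if
$$r\ge\frac{\log T}{4\log(1/\zeta)}-\mathcal O(1).$$

The instances in Theorem 3 have large state dimension and depend on $T$. Without relaying, both features can be avoided, at the cost of a factor of four when $\nu=\frac12$.

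**Theorem 5 (Persistent floor).** *For all $r\ge1$ and $\varepsilon>0$, there are two deterministic instances in $\mathcal P_\nu$, with scalar states and the same linear dynamics, such that every algorithm in the no-relaying protocol satisfies, for every $k$,*
$$\tfrac12\sum_\pm\mathbb E^\pm\|\nabla\widetilde\Phi^\pm(u_k)\|^2\ge C_0E_r^2-\varepsilon .$$

## V. Numerical Illustration

The table evaluates the floor (6) in units of $G^2$.

| $(\alpha,L_f^x)$ | Coupling | $r=1$ | $r=3$ | Least $r$ with floor $\le10^{-3}$ |
|---|---|---|---|---|
| $(0.5,0.5)$ | symmetric | 0.023 | 0.0005 | 3 |
| $(0.5,0.5)$ | general | 0.071 | 0.014 | 7 |
| $(0.9,0.9)$ | symmetric | 0.184 | 0.101 | 19 |
| $(0.9,0.9)$ | general | 0.242 | 0.231 | 250 |

At the radius of D-NAD, the floor (6) is below $G^2/4$ and is of order $\alpha^4$ as $\alpha\to0$. For comparison, take a cycle with $N\ge4$, weights $\frac12$, and $c_i=L_f^x$. Put $\rho=\alpha+(1-\alpha)L_f^x$. The terms in [3] then satisfy $\mathcal B^{(2)}\ge\alpha^2\rho^2N$ for Neumann orders $R\ge2$, and $C_0\mathcal B^{(1)}=G^2\rho^4$ for $R=1$. The former grows with $N$, and the latter does not vanish as $\alpha\to0$.

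## VI. Conclusion

We determined the minimax error floor of radius-$r$ Jacobian information for symmetric and for general doubly stochastic coupling. In both cases, the floor is the same whether agents lack relaying or lack linked samples. The lower bounds do not apply when both are available.

Open questions include i) closing the factor of four for $\frac12<\nu<1$, ii) finding the exact persistent floor for symmetric coupling, and iii) finding the optimal rate for unlinked records when the state variance is bounded.

## Appendix

Throughout, $\rho=\alpha+(1-\alpha)L_f^x<1$ and $\zeta'=2\alpha(1-\nu)/(\delta+\omega)$. Thus $\zeta'\le\zeta$ and $\zeta\zeta'=\chi$.

### A. Proof of Theorem 1

*Two norm bounds.* For any matrix $W$ with $\|W\|\le1$,
$$(I-\zeta W)^{-1}-\frac{I}{1-\zeta^2}=\frac{\zeta}{1-\zeta^2}(W-\zeta I)(I-\zeta W)^{-1}.\tag{A.1}$$
This matrix has norm at most $\zeta/(1-\zeta^2)$, because
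$$\|(I-\zeta W)v\|^2-\|(W-\zeta I)v\|^2=(1-\zeta^2)(\|v\|^2-\|Wv\|^2)\ge0 .$$

Next, $\langle v,Dv\rangle\ge\delta\|v\|^2$. Hence $Q$ exists and $\langle v,Q^{-1}v\rangle\ge\frac12\|v\|^2$. Substituting $v=Qa$ gives $\|Qa-a\|\le\|a\|$. Therefore $\|Q-I\|\le1$ and $\|Q\|\le2$.

*Dilation.* Put $U=A$ if $\nu=\frac12$, and $U=(\nu A^\top-(1-\nu)A)/(2\nu-1)$ otherwise. By (3), $U$ is doubly stochastic, so $\|U\|\le1$. Moreover, $A^\top=\nu U+(1-\nu)U^\top$. Define
$$\widehat U=\begin{pmatrix}U&(I-UU^\top)^{1/2}\\(I-U^\top U)^{1/2}&-U^\top\end{pmatrix},\qquad 
S=\begin{pmatrix}0&\zeta\widehat U\\ \zeta'\widehat U^\top&0\end{pmatrix},$$
and the isometry $Jv=\operatorname{col}(v,0,v,0)/\sqrt2$. Since $\widehat U$ is orthogonal,
$$\|S\|=\zeta,\qquad S^2=\chi I,\qquad J^\top SJ=\frac{\zeta U+\zeta'U^\top}2=\frac{\alpha A^\top}{\delta+\omega}.$$
The matrix $K=JQJ^\top-I$ acts as $Q-I$ on the range of $J$ and as $-I$ on its orthogonal complement. Hence $\|K\|\le1$, and $W:=KS/\zeta$ satisfies $\|W\|\le1$.

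*Representation of the recurrence.* Set $\psi^t=(KS)^tJQq$, $\tilde z^t=J^\top S\psi^t$, $\tilde v^0=Qq$, and $\tilde v^{t+1}=Q\tilde z^t$, with zero terms at negative indices. The definition of $K$ gives $\psi^t=J\tilde v^t-S\psi^{t-1}$. Applying this twice yields
$$\tilde z^t=J^\top SJ\tilde v^t-\chi J^\top\psi^{t-1}=\frac{\alpha A^\top}{\delta+\omega}\tilde v^t-\chi\tilde v^{t-1}+\chi\tilde z^{t-2}.$$
These sequences therefore coincide with those in (4), and
$$v^t=QJ^\top S(\zeta W)^{t-1}JQq\qquad(t\ge1).\tag{A.2}$$

*The full series.* The sums $Y=\sum_{t\ge0}v^t$ and $Z=\sum_{t\ge0}z^t$ converge geometrically. Summing (4) gives
$$2\omega Z=\big(\alpha A^\top-(\delta-\omega)I\big)Y,\qquad Y=Q(q+Z).$$
Eliminating $Z$ gives $(D-\alpha A^\top)Y=2\omega q$. Thus $Y/(2\omega)=(I-H^\top)^{-1}q$.

*The error.* By (A.2),
$$Y-2\omega y=QJ^\top S(\zeta W)^{r-1}\Big[(I-\zeta W)^{-1}-\frac I{1-\zeta^2}\Big]JQq .$$
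By (A.1), its norm is at most $4\zeta^{r+1}\|q\|/(1-\zeta^2)$. Division by $2\omega$ gives the bound $2E_r\|q\|$.

If $\nu=1$, then $\chi=0$ and $v^t=(\zeta W')^tQq$, where $W'=QA^\top/2$ has norm at most one. Applying (A.1) to $W'$ gives $\|Y-2\omega y\|\le2\zeta^{r+1}\|q\|/(1-\zeta^2)$, and hence the bound $E_r\|q\|$. ∎

### B. Proof of Theorem 2

We follow the tracking argument of [2], [3], keeping the leading coefficient of the squared bias equal to one. Let $\mathbb E_k$ denote expectation given the past. Put $\bar g_k=\mathbb E_k\widehat g_k$ and $\vartheta=\sqrt{C_0}\,\overline e_r$. Given the decisions, each block $\widehat g_{i,k}$ has the same law in both protocols. The mean and total variance of $\widehat g_k$ therefore agree, so we compute them for linked records.

The matrix $\Xi=(1-\alpha)(I-H^\top)^{-1}$ has norm at most $1/(1-L_f^x)$. Its values at two states satisfy $\Xi-\Xi'=\Xi(c-c')^\top\Xi'$. Hence (2) is Lipschitz in $x$ with constant
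$$L_C=M_\Phi^u+\frac{L_f^uM_\Phi^x+L_\Phi^xM_f^u}{1-L_f^x}+\frac{L_\Phi^xL_f^uM_f^x}{(1-L_f^x)^2}.$$
Implicit differentiation and dominated convergence give $\mathbb E\,g^{\rm C}(h(u,d),u,d)=\nabla\widetilde\Phi(u)$.

For the realized decisions, let $V_k=\mathbb E_{(x_0,d)}\|x_k-h(u_k,d)\|$. By Theorem 1, each single-record estimate is within $\vartheta$ of (2). For $\eta\le1$, it follows that
$$\|\bar g_k-\nabla\widetilde\Phi(u_k)\|^2\le(\vartheta+L_CV_k)^2\le(1+\eta)\vartheta^2+\frac{2L_C^2}{\eta}V_k^2.\tag{A.3}$$
Assumption 3 bounds the conditional variance of $\widehat g_k$ by $2M+2M_V(\|\bar g_k\|+\vartheta)^2+2\vartheta^2$. Thus
$$\mathbb E_k\|\widehat g_k\|^2\le s_0+s_1\|\bar g_k\|^2,\qquad s_0=2M+(2+4M_V)\vartheta^2,\quad s_1=1+4M_V.\tag{A.4}$$

The dynamics are $\rho$-contractive, and $h$ is $L_h$-Lipschitz in $u$. Hence $V_{k+1}\le\rho V_k+\eta L_h\|\widehat g_k\|$. By induction, all second moments used here are finite. The inequality $(\rho a+a')^2\le\rho a^2+a'^2/(1-\rho)$ gives
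$$\sum_{k<T}V_k^2\le\frac{V_0^2}{1-\rho}+\frac{\eta^2L_h^2}{(1-\rho)^2}\sum_{k<T}\|\widehat g_k\|^2.\tag{A.5}$$

Smoothness and the polarization identity give
$$\|\nabla\widetilde\Phi(u_k)\|^2+\|\bar g_k\|^2\le\frac2\eta\big(\widetilde\Phi(u_k)-\mathbb E_k\widetilde\Phi(u_{k+1})\big)+\|\bar g_k-\nabla\widetilde\Phi(u_k)\|^2+\eta L_{\widetilde\Phi}\mathbb E_k\|\widehat g_k\|^2 .$$
Take expectations, sum over $k$, and insert (A.3) and (A.5). The coefficient of $\sum_k\mathbb E\|\widehat g_k\|^2$ is $\eta K_1$, where $K_1=L_{\widetilde\Phi}+2L_C^2L_h^2/(1-\rho)^2$.

Choose $\eta_0\le1$ with $\eta_0K_1s_1\le1$ throughout $\mathcal P_\nu$. After applying (A.4), the left side absorbs the terms in $\|\bar g_k\|^2$. We obtain
$$\frac1T\sum_{k<T}\mathbb E\|\nabla\widetilde\Phi(u_k)\|^2\le\vartheta^2+\frac{2\Lambda+2L_C^2V_0^2/(1-\rho)}{\eta T}+\eta(\vartheta^2+K_1s_0).$$
Since $\vartheta\le2\sqrt{C_0}E_1$, the last two terms are $\mathcal O(T^{-1/2})$ uniformly in $r$ and over $\mathcal P_\nu$. ∎

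### C. Proof of Theorem 3

It suffices to treat $\nu<1$, because $\mathcal P_\nu\subset\mathcal P_1$ and $E_r$ is continuous in $\nu$. On the cycle $\mathbb Z_N$, let $(\Pi v)_i=v_{i+1}$, and put
$$A_0^\top=\nu\Pi+(1-\nu)\Pi^\top,\qquad \Gamma=(\delta I-\alpha A_0^\top)^{-1}.$$
The matrix $A_0$ satisfies (3), and $\Gamma$ is nonnegative with row sums $1/(\delta-\alpha)$. Moreover, $\Gamma=\varphi(\Pi)$, where, for $|w|=1$,
$$\varphi(w)=\frac1{\delta-\alpha\nu w-\alpha(1-\nu)w^{-1}}=\frac1\omega\Big(\sum_{l\ge0}\zeta^lw^l+\sum_{l\ge1}\zeta'^{\,l}w^{-l}\Big).\tag{A.6}$$
The expansion follows by factoring the denominator as $\frac{\delta+\omega}2(1-\zeta w)(1-\zeta'/w)$. We first prove two lemmas.

**Lemma 6 (An unpredictable response).** *Let $0<e'<\underline e_r$. For some $N>2r$, there is a centered, stationary, nondegenerate Gaussian vector $\gamma\in\mathbb R^N$ with unit variances such that*
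$$\xi_i:=(\Gamma\gamma)_i-\mathbb E[(\Gamma\gamma)_i\mid\gamma_{\mathcal S_i}]$$
*has standard deviation $e>e'$, the same for all $i$.*

*Proof.* Consider $P(w)=\sum_{|l|\le r}a_lw^l$ with real coefficients. We first show that
$$\max_{|w|=1}|\varphi-P|\ge\underline e_r.\tag{A.7}$$
The function $\theta(w)=(1-\zeta^2)w^{r+1}/(1-\zeta w)^2$ has mean modulus one on the circle and is orthogonal to $P$. The mean of $(\varphi-P)\bar\theta$ is therefore
$$\frac{1-\zeta^2}{\omega}\sum_{j\ge0}(j+1)\zeta^{r+1+2j}=E_r .$$
This proves (A.7) for $\nu>\frac12$.

For $\nu=\frac12$, equation (A.6) and the scalar form of (A.1) give a real trigonometric polynomial $P_*$ of degree $r$ with
$$\varphi-P_*=2E_r\operatorname{Re}\Big[w^r\frac{w-\zeta}{1-\zeta w}\Big].$$
The bracket has modulus one and winding number $r+1$. Thus the error alternates between $\pm2E_r$ at $2r+2$ points. If (A.7) failed, $\operatorname{Re}P-P_*$ would alternate strictly in sign at these points. This is impossible for a trigonometric polynomial of degree at most $r$.

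Now restrict $w$ to the $N$-th roots of unity, with $N>2r$. In minimizing the maximum error on this grid, we may assume $|P|\le2\max|\varphi|$ there, by comparison with $P=0$. Discrete Fourier inversion then bounds the coefficients of $P$ independently of $N$. The functions $\varphi-P$ are thus uniformly Lipschitz, so the optimal grid error is at least $\underline e_r-\mathcal O(1/N)$. Fix $N$ so that it exceeds $e'$.

The expression $\sum_w\pi(w)|\varphi(w)-P(w)|^2$ is continuous, convex in $P$, and linear in the probability vector $\pi$, which ranges over a compact simplex. The minimax theorem [16] allows us to exchange $\inf_P$ and $\max_\pi$. Hence some $\pi$ satisfies
$$\inf_P\sum_w\pi(w)|\varphi(w)-P(w)|^2>e'^2.\tag{A.8}$$
Symmetrizing $\pi$ under conjugation leaves the sum unchanged. Mixing in a little of the uniform distribution makes $\pi$ positive and preserves (A.8).

Take $\mathbb E[\gamma_j\gamma_l]=\sum_w\pi(w)w^{j-l}$. The sum in (A.8) is then the variance of $(\Gamma\gamma)_i-\sum_la_l\gamma_{i+l}$. Its infimum is $\operatorname{Var}\xi_i$, because Gaussian conditional expectations are linear. ∎

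**Lemma 7 (Small perturbations).** *Let $Z$ be a nondegenerate Gaussian vector, and fix $K_2>0$. As $\sigma\to\infty$, the total variation distance between the laws of $Z+s(Z)/\sigma$ and $Z$ tends to zero, uniformly over $C^1$ maps with $\|s\|,\|\nabla s\|\le K_2$.*

*Proof.* For $\sigma>2K_2$, the map $\Theta(z)=z+s(z)/\sigma$ is a diffeomorphism. If $\phi$ is the density of $Z$, the distance equals
$$\tfrac12\int|\phi(z)-\phi(\Theta(z))\det\nabla\Theta(z)|\,dz .$$
The integrand tends to zero pointwise, uniformly in $s$. It is bounded by a constant times the integrable function $\sup_{\|v\|\le1}\phi(z+v)$. Dominated convergence proves the claim. ∎

*The two instances.* Stack $n$ independent copies of the vectors in Lemma 6, so that now $\gamma_i,\xi_i\in\mathbb R^n$. Let $\beta(v)=v/\sqrt{1+\|v\|^2}$, which is odd, $1$-Lipschitz, and bounded by one. Take $A=A_0\otimes I_n$, scalar decisions, $d_i=(d_i',d_i'')$, and
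$$f_i=L_f^xx_i+d_i'+\frac{L_f^u}{\sqrt N}\sin(\sqrt Nu_i)\,\beta(d_i''),$$
$$\Phi_i=\frac GN\big(1-\cos(\sqrt Nu_i)\big)+\frac{L_\Phi^x}{\sqrt N}\sqrt{1+\|x_i\|^2}.$$
For a scale $\sigma>0$, the two laws are
$$x_0=\sigma\gamma,\qquad d'=\frac{\sigma(\delta I-\alpha A)\gamma}{1-\alpha},\qquad d''=\pm\xi .$$
Then $h(0,d)=x_0$, and $\|h(u,d)-\sigma\gamma\|\le L_h$ for all $u$. Formula (2) gives
$$\sqrt N\,\partial_i\widetilde\Phi^\pm(u)=G\sin(\sqrt Nu_i)\pm g_i^\pm(u)\cos(\sqrt Nu_i),\tag{A.9}$$
where
$$g_i^\pm(u)=\sqrt{C_0}\sum_j\Gamma_{ij}\,\mathbb E^\pm\big[\beta(\xi_i)^\top\beta(h_j(u,d))\big],\qquad |g_i^\pm(u)|\le G .$$

*Membership in $\mathcal P_\nu$.* The bounds $L_f^x,L_f^u,L_\Phi^x$ hold by construction. We can take
$$L_f^d=1+L_f^u,\qquad M_f^u=L_f^u,\qquad M_\Phi^x=L_\Phi^x,\qquad M_f^x=M_\Phi^u=V_0=0 .$$
Since $p$ is determined by $u$, Assumption 3 holds with $M=G^2$ and $M_V=0$. The initial gap is at most $L_\Phi^xL_h=G$, and $\Phi(u,h(u,d))$ is $2G$-Lipschitz in $u$.

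The Hessian of $\widetilde\Phi^\pm$ is the sum of two diagonal matrices of norm at most $G$ and the matrix $\mathbb E[(\nabla_uh)^\top\nabla_x^2\Phi\,\nabla_uh]$. Thus $L_{\widetilde\Phi}\le2G+L_\Phi^xL_h^2$. None of these bounds depends on $N$, $n$, or $\sigma$.

*Separation of the gradients.* As $\sigma\to\infty$, we have $\beta(h_j(u,d))\to\gamma_j/\|\gamma_j\|$ almost surely, uniformly in $u$. By bounded convergence, $g_i^\pm(u)$ converges uniformly to
$$g=\sqrt{C_0}\sum_j\Gamma_{ij}\,\mathbb E\Big[\frac{\beta(\xi_i)^\top\gamma_j}{\|\gamma_j\|}\Big].$$
This number is independent of $i$ by stationarity, and $|g|\le G$.

As $n\to\infty$, the law of large numbers and bounded convergence show that the expectation tends to $\operatorname{Cov}(\xi_i,\gamma_j)/e$, with the covariance taken in one scalar copy. Since $\operatorname{Cov}(\xi_i,(\Gamma\gamma)_i)=e^2$, we get $g\to\sqrt{C_0}\,e$. Fix $e'$, $N$, and $n$ so that
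$$g^2\ge C_0\underline e_r^{\,2}-\varepsilon/2.\tag{A.10}$$
From now on, only $\sigma$ varies.

*Indistinguishability of one view.* For any fixed decisions, $x_k=\sigma\gamma+s_k(\gamma)$, where
$$s_k(\gamma)=\pm\frac{(1-\alpha)L_f^u}{\sqrt N}\sum_{t<k}H^{k-1-t}\operatorname{col}_j\big(\sin(\sqrt Nu_{j,t})\,\beta(\xi_j)\big).$$
Here $H$ is constant, $\|H\|\le\rho$, and $\xi$ is linear in $\gamma$. Hence $s_k$ and its Jacobian are bounded independently of $k$, the decisions, the sign, and $\sigma$.

The vectors $\gamma_{\mathcal S_i}$ and $\xi_i$ are independent and nondegenerate. Complete them to a system of linear coordinates for $\gamma$. Apply Lemma 7 to the perturbation that adds $(s_k)_{\mathcal S_i}/\sigma$ to the coordinates $\gamma_{\mathcal S_i}$ and fixes the others. It shows that the law of $((x_k)_{\mathcal S_i},d_i'')$ is within total variation distance $\epsilon_\sigma$ of the law of $(\sigma\gamma_{\mathcal S_i},\pm\xi_i)$. The bound $\epsilon_\sigma\to0$ is uniform in $i$, $k$, and the decisions.

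The latter law is the same for both signs, since $\xi_i$ is symmetric and independent of $\gamma_{\mathcal S_i}$. Agent $i$'s view is a fixed function of $((x_k)_{\mathcal S_i},d_i'',u_{i,k})$, and records are fresh. Consequently, given the entire past, each view has a law within $\epsilon_\sigma$ of a reference law that depends on the past only through $u_{i,k}$ and does not depend on the sign.

*Indistinguishability of the decisions.* With unlinked records, the views in an iteration are conditionally independent. Coupling them one at a time puts the whole transcript within $NN_{\rm mb}T\epsilon_\sigma$ of a reference transcript that does not depend on the sign.

Without relaying, consider only the seed and agent $i$'s own views. They determine $u_{i,k}$, and hence the reference law of its next views. Averaging over the rest of the past preserves the total variation bound. Agent $i$'s transcript is therefore within $N_{\rm mb}T\epsilon_\sigma$ of a reference transcript that does not depend on the sign.

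In both protocols, the two laws of each $u_{i,k}$, $k<T$, thus differ by $o(1)$ as $\sigma\to\infty$, uniformly over algorithms.

*The two-point argument.* The bounded functions $a_\pm(t)=G\sin t\pm g\cos t$ satisfy
$$a_+(t)^2+a_-(t)^2=2G^2\sin^2t+2g^2\cos^2t\ge2g^2 .$$
Together with (A.9), the uniform convergence $g_i^\pm\to g$, and the closeness of the two laws, this gives
$$\tfrac12\sum_\pm\mathbb E^\pm|\partial_i\widetilde\Phi^\pm(u_k)|^2\ge\frac{g^2-o(1)}N .$$
Sum over $i$, average over $k<T$, and take $\sigma$ large. The theorem follows from (A.10). ∎

### D. Proof of Theorem 5

As before, it suffices to treat $\nu<1$. Use $A=A_0$ on a cycle of length $N=2m+2r$. The arcs
$$\mathcal X=\{-m+1,\dots,0\},\qquad \mathcal Y=\{r+1,\dots,r+m\}$$
are at distance $r+1$. Let $q$ be supported on $\mathcal Y$, with $q_{r+1+l}$ a positive multiple of $\zeta^l$ and $\|q\|=L_\Phi^x$. Take $x_0=0$ and
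$$f_j=L_f^xx_j+L_f^u\mathbf 1_{\{j\in\mathcal X\}}u_j,\qquad \Phi_j^\pm=G\sqrt{1+u_j^2}\pm q_jx_j .$$
Then
$$\partial_j\widetilde\Phi^\pm=G\beta(u_j)\pm g_j,\qquad g_j=(1-\alpha)L_f^u\mathbf 1_{\{j\in\mathcal X\}}(\Gamma q)_j,$$
and $\|g\|\le G$. Both objectives are Lipschitz and $G$-smooth. Their initial gap is $\sum_j\big(G-\sqrt{G^2-g_j^2}\big)\le G$. The Jacobians of $f$ are constant and there is no sampling noise, so both instances belong to $\mathcal P_\nu$.

The coefficients in (A.6) are nonnegative, so $\Gamma_{ij}\ge\zeta^{j-i}/\omega$ for $i\in\mathcal X$ and $j\in\mathcal Y$. Hence
$$\|g\|\ge\sqrt{C_0}\,\frac{\zeta^{r+1}}\omega\sum_{l<m}\zeta^{2l}=\sqrt{C_0}\,E_r(1-\zeta^{2m}).$$

Only agents in $\mathcal X$ affect the state, and none of them views an agent in $\mathcal Y$. For a fixed seed, induction shows that their views and decisions coincide in the two instances. At every iteration, therefore,
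$$\tfrac12\sum_\pm\|\nabla\widetilde\Phi^\pm(u_k^\pm)\|^2\ge\sum_{j\in\mathcal X}\big(G^2\beta(u_{j,k})^2+g_j^2\big)\ge\|g\|^2 .$$
Taking expectations and choosing $m$ large completes the proof. ∎
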